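# Tiered Moves: A Tight Lower Bound for Pure Dynamic Programming and a Near-Linear Algorithm for Binary Submodular Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tiered move-making algorithm of Vineet, Warrell and Torr minimizes a pairwise energy on a grid with $m$ rows, $n$ columns and $K$ labels, and spends $O(nm^2K^2)$ time on each move. We study how far this cost can be reduced.

We prove that every pure dynamic program, formalized as a $(\min,+)$ circuit, needs $\Omega(nm^2K^2)$ operations once $n\ge 10\log_2 m$. For unrestricted algorithms on $n\times n$ grids we give a conditional barrier. Time $O(n^{3-\varepsilon})$ for three-label Potts energies, or for general two-label energies, would beat exhaustive search for branching program satisfiability by an exponential factor.

Just below these cases the cost can be reduced. We compute an optimal move in $O(N\log^3N)$ time, where $N=nm$, for two-label submodular energies, and for metric energies when the move offers one label. The same bound holds for the three-tier labeling problem of Felzenszwalb and Veksler with semi-metric costs, improving on $O(N^{1.5})$. Finally, with arbitrary polynomially bounded integer costs, a one-label move on an $n\times n$ grid lies between negative triangle detection and min-plus multiplication, and so takes truly subcubic time.

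**Index terms:** Energy minimization, tiered labeling, dynamic programming, Monge matrices, lower bounds.

## I. Introduction

Stereo, segmentation and denoising are commonly posed as the minimization of a pairwise energy on the pixel grid. A move-making algorithm repeatedly replaces its labeling by the best one in a large neighbourhood. For metric pairwise terms, $\alpha$-expansion finds this labeling with a graph cut [3]. Vineet, Warrell and Torr [1] proposed *tiered moves*, which can be optimized exactly for any pairwise terms. The price is speed. Each move runs the dynamic program of Felzenszwalb and Veksler [2], in time $O(nm^2K^2)$. The authors of [1] name this as a limitation, and suggest offering only some of the labels in each move.

We know of no polynomially faster exact algorithm, even for a single label. Zheng, Gu and Tomasi [4] reach linear time by simplifying the model, and their labelings are approximate. Asano et al. [5] use Monge matrices to optimize over monotone regions, but their objective has no pairwise terms. Lower bounds for related dynamic programs, on chains [6] and on rectangles [7], rest on hypotheses about shortest paths and weighted cliques. Refutations of those hypotheses, and of the hyperclique and exponential time hypotheses, were announced in 2026 [8]–[10]. We use none of them.

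This leaves open whether one must really consider all $\Theta(m^2)$ pairs of break-points in every column. Our results indicate that the answer depends on whether the upper and lower boundaries of a move can exchange information through the labels between them. Two labels can carry enough information to simulate a branching program. With one label, or with a binary submodular energy, the two boundaries can be handled almost separately. The table summarizes the results. Its first three rows refer to $n\times n$ grids, and $\mu<3$ is an exponent for min-plus multiplication.

| Move | Time | Obstacle to improvement |
|---|---|---|
| $K=2$ submodular, or one label and metric | $O(n^2\log^3 n)$ (Thm. 1) | input size |
| One label, any polynomially bounded integer costs | $\tilde O(n^\mu)$ (Thm. 2) | negative triangle detection (Thm. 5) |
| $K=3$ Potts, or $K=2$ general | $O(n^3)$ [1] | branching program satisfiability (Thm. 4) |
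| General $K$, with $n\ge10\log_2m$ | $O(nm^2K^2)$ [1] | $\Omega(nm^2K^2)$ for $(\min,+)$ circuits (Thm. 3) |

Several of our tools are borrowed. The algorithms use Monge searching [11], which is a standard tool for planar distances [12], as well as Klein's shortest path structure [13] and nested dissection [14]. The circuit bound follows the counting method of Jerrum and Snir [15], and reads derivations as tree decompositions as in [16]. The use of branching programs as a barrier is due to Abboud et al. [17]. Our two boundaries resemble the automata reading a common string in [18].

Sec. I-A reviews tiered moves. Sec. II presents the algorithm and Sec. III analyzes it. Sec. IV proves the lower bounds, and Sec. V concludes.

### A. Tiered moves

On the 4-connected grid, with rows numbered downwards, let
$$E(f)=\sum_p D_p(f_p)+\sum_{pq}V_{pq}(f_p,f_q).$$
A pairwise term is a *semi-metric* if it is symmetric, nonnegative and zero on equal labels. It is a *metric* if it also obeys the triangle inequality. It is *Potts* if it charges a weight $w_{pq}\ge0$ for unequal labels. A binary term is *submodular* if $V(0,0)+V(1,1)\le V(0,1)+V(1,0)$. Additions and comparisons take unit time.

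Fix a current labeling $f$ and a set $\Gamma$ of offered labels. In each column $k$, a tiered move either does nothing (the column is *empty*), or assigns one label $l_k\in\Gamma$ to a nonempty interval of rows $I_k=[i_k,j_k]$. Unless stated otherwise $\Gamma$ contains all labels, as in [1]. A *one-label move* has $|\Gamma|=1$. Horizontal tiered moves are obtained by transposing the grid.

Let $\delta_p(l)$ be the change in energy when $p$ alone switches to $l$, and put
$$c_{pq}(l,l')=V_{pq}(l,l')-V_{pq}(l,f_q)-V_{pq}(f_p,l')+V_{pq}(f_p,f_q).$$
A move changes the energy by the sum of $\delta$ over the selected pixels, plus the sum of $c$ over edges with both ends selected. Using prefix sums, this change splits into two kinds of cost:

- A nonempty column $k$ costs $a_k^{l}(i)+b_k^{l}(j)$.
- Consecutive columns $k,k+1$ with states $([i,j],l)$ and $([i',j'],l')$ pay the sum of $c(l,l')$ over the rows common to both intervals.

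Let $P$ denote the prefix sums of these last values, and put $\xi_k^{ll'}(i)=-P(i-1)$ and $\eta_k^{ll'}(j)=P(j)$. The transition then costs
$$\xi_k^{ll'}(\max(i,i'))+\eta_k^{ll'}(\min(j,j')) \tag{1}$$
if the intervals meet, and $0$ otherwise. We set $\xi_k=\eta_k=0$ for $k=0$ and $k=n$, and regard column $0$ as empty.

## II. Computing a move without the full table

Throughout Secs. II and III, $|\Gamma|\le2$. Let $F_k$ give, for each state of column $k$, the least cost of columns $1,\dots,k$ ending in that state. The algorithm of [2] stores all of $F_k$. We compute only certain row and column minima.

Arrange the rows in a balanced binary search tree. Each node has a *pivot* row $\rho$, and a *range* consisting of the rows in its subtree. Every interval belongs to exactly one node, namely the one whose range contains the interval and whose pivot the interval contains. The range sizes sum to $O(m\log m)$.

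A *class* is a node together with a label $l$. Within a class, the endpoints $i\le\rho\le j$ vary independently, and any two intervals meet. Dropping the superscripts $l$ and $ll$, define
$$A_k(i,i')=\xi_{k-1}(\max(i,i'))+a_k(i'),\qquad B_k(j,j')=\eta_{k-1}(\min(j,j'))+b_k(j').$$
Write $\otimes$ for the min-plus product. On the class we have
$$F_k(i,j)=\min\bigl\{(A_k^{\mathsf T}\otimes F_{k-1}\otimes B_k)(i,j),\ Z_k(i,j)+a_k(i)+b_k(j)\bigr\}, \tag{2}$$
where $Z_k$ is the least cost of arriving from another class or from the empty state.

An *upper profile* of the class is one of the sequences $(0)_k$, $(\xi_k^{ll'})_k$ or $(\xi_k^{l'l})_k$, with $l'\in\Gamma$ fixed. *Lower profiles* are defined in the same way from $\eta$. For an upper profile $\sigma$:

- the *exit* at column $k$ is the vector $j\mapsto\min_i\{F_k(i,j)+\sigma_k(i)\}$;
- an *entry* at column $k$ is a function $\sigma_{k-1}(i)+y(j)$, stored as the vector $y$, which may be arbitrary.

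For lower profiles, exchange $i$ and $j$. Infinite coordinates are represented by a sufficiently large number.

**Lemma 1.** *On each class, $Z_{k+1}$ is a minimum of entries, one for each profile. All these entries and $F_{k+1}(\emptyset)$ can be computed from the exits at column $k$ and $F_k(\emptyset)$ in $O(m\log^2m)$ time, provided that $c_{pq}(l,l')\ge0$ on horizontal edges whenever $l\ne l'$ are in $\Gamma$.*

*Proof:* Entries with the same profile merge by taking the minimum of their vectors. Write $F=F_k$, and consider a transition from $I=[i,j]$ to $I'=[i',j']$.

*(a) Empty columns and disjoint intervals.* The value $F_{k+1}(\emptyset)$ is the minimum of $F$ over all states. Arrivals from the empty state cost $F(\emptyset)$. Arrivals from disjoint intervals cost $\min_{j<i'}F$ or $\min_{i>j'}F$, where the minima run over all classes. Each is a function of one endpoint of $I'$, and is found by scanning the exits with zero profile.

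*(b) Intersecting intervals with equal labels and different nodes.* One node is an ancestor of the other. By symmetry, suppose that the descendant's range lies above the ancestor's pivot. Let $\rho$ be the descendant's pivot.

If $I$ belongs to the ancestor, then $j'<j$, and the intervals meet exactly when $i\le j'$. Splitting at $\rho$ gives two entries:
$$\eta(j')+\min_{i\le\rho,\ j}\{F(i,j)+\xi(\max(i,i'))\},\qquad \eta(j')+\min_{\rho<i\le j',\ j}\{F(i,j)+\xi(i)\}.$$
If $I'$ belongs to the ancestor, then $j<j'$, and the intervals meet exactly when $i'\le j$. The arrival cost depends only on $i'$, and equals
$$\begin{cases}\min_{i,j}\{F(i,j)+\eta(j)+\xi(\max(i,i'))\}&\text{if } i'\le\rho,\\ \xi(i')+\min_{i,\ j\ge i'}\{F(i,j)+\eta(j)\}&\text{if } i'>\rho.\end{cases}$$
In every formula, the minimum over one endpoint is supplied by an exit. The other endpoint is handled by prefix and suffix minima.

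Only the descendant's range has to be scanned. Positions of the ancestor's upper endpoint below that range give no intersection. In the first situation, positions $i$ above the range contribute through one precomputed prefix minimum of the ancestor's exit. In the second, all positions $i'$ above the range receive the same value. We record that value at the last such position, and distribute all recorded values by one final upward scan of the ancestor. Each node has $O(\log m)$ ancestors, so the total time is $O(m\log^2m)$.

*(c) Different labels.* Here $c\ge0$, so summing $c$ over any interval that contains $I\cap I'$ cannot underestimate the transition cost. The intervals $I$, $I'$, $[i',j]$ and $[i,j']$ all contain $I\cap I'$. If $I$ and $I'$ meet, one of the four equals $I\cap I'$. We therefore use the entries
$$\min\{F+\xi(i)+\eta(j)\},\qquad \xi(i')+\eta(j')+\min F,$$
$$\xi(i')+\min_{j\ge i'}\{F+\eta(j)\},\qquad \eta(j')+\min_{i\le j'}\{F+\xi(i)\},$$
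with minima over all intervals carrying the old label. These again come from scans of the exits. $\square$

It remains to get the exits from the entries. Put $A_{s,t}=A_{s+1}\otimes\dots\otimes A_t$, with $A_{s,s}$ the identity, and define $B_{s,t}$ likewise. Unrolling Eq. 2 shows that $F_t$ is a minimum of contributions, one from each entry at a column $s\le t$. The entry $\sigma_{s-1}(i)+y_s(j)$ contributes
$$\bigl((\sigma_{s-1}+a_s)\otimes A_{s,t}\bigr)(i)+\bigl((y_s+b_s)\otimes B_{s,t}\bigr)(j). \tag{3}$$
We initialize all exits to infinity and collect these contributions by calling Solve$(1,n)$.

> **Algorithm 1: Solve$(t_0,t_1)$**
>
> 1. If $t_0=t_1$, compute this column's entries by Lemma 1, update its exits with their contributions, and return.
> 2. Let $e=\lfloor(t_0+t_1)/2\rfloor$ and call Solve$(t_0,e)$.
> 3. In each class, *transfer*: update the exits at columns $e+1,\dots,t_1$ with the contributions of the entries at columns $t_0,\dots,e$.
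> 4. Call Solve$(e+1,t_1)$.

Each pair $s<t$ is treated by one transfer before column $t$ is reached. By induction, the exits of each column are correct when Lemma 1 needs them. The optimum is read from $F_n(\emptyset)$ and the last exits.

The move itself is recovered backwards. Given an exit value, run the recurrences for the two endpoints backwards, in $O(m)$ time per column, until some entry attains that value. The scans in Lemma 1 record which earlier exit, or empty state, produced the entry, and we continue from there.

Suppose that a transfer over $\ell$ columns, in a class with range size $w$, takes time $O(\ell w\tau)$. Summing over classes and recursion levels, the whole algorithm takes time
$$O(\tau N\log^2N). \tag{4}$$

## III. Complexity of the algorithm

In a transfer we treat each of the constantly many pairs of an entry profile and an exit profile separately. By symmetry, let the entry profile $\sigma$ be an upper one. For $t_0\le s\le e$ put
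$$S(s,\cdot)=(\sigma_{s-1}+a_s)\otimes A_{s,e},\qquad W(s,\cdot)=(y_s+b_s)\otimes B_{s,e}.$$
For $e<t\le t_1$, put $R(\cdot,t)=A_{e,t}\otimes\sigma'_t$ if the exit profile $\sigma'$ is upper, and $R(\cdot,t)=B_{e,t}\otimes\sigma'_t$ if it is lower. By Eq. 3, the transfer consists of three steps:

1. Compute $S$, $W$ and $R$.
2. Form $R^{\mathsf T}\otimes S^{\mathsf T}\otimes W$ if $\sigma'$ is upper, or $S^{\mathsf T}\otimes W\otimes R$ if it is lower.
3. Multiply the resulting vector for each $t$ by $B_{e,t}$ or $A_{e,t}$, respectively.

### A. Near-linear time

A matrix $M$ is *Monge* if $M(r,\cdot)-M(r',\cdot)$ is nondecreasing whenever $r<r'$. We use three known facts.

- Transposes and min-plus products of Monge matrices are Monge (see [19]).
- The min-plus product of a vector with a $p\times q$ Monge matrix takes $O(p+q)$ operations and matrix evaluations [11].
- A plane digraph with $\nu$ vertices and nonnegative lengths can be preprocessed in $O(\nu\log\nu)$ time, so that the distance between any vertex and any vertex of the outer face is available in $O(\log\nu)$ time [13].

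Assume that every horizontal edge satisfies
$$c_{pq}(l,l)\le0\ \text{ for } l\in\Gamma,\qquad c_{pq}(l,l')\ge0\ \text{ for distinct } l,l'\in\Gamma. \tag{5}$$
Then $\xi_k^{ll}$ is nondecreasing, so $A_k$ is Monge. Every other upper profile consists of nonincreasing functions. The same statements hold for $B_k$ and the lower profiles once the order of $j$ is reversed.

The matrix $W$ need not be Monge. The next lemma shows that the other two factors are, and this will be enough.

**Lemma 2.** *Under Eq. 5, the matrices $S$ and $R$ are Monge, after possibly reversing the order of $s$ or of $t$.*

*Proof:* Let $\theta=\xi_k^{ll}$. For any vector $x$, consider
$$g(i)=\min_r\{x(r)+\theta(\max(r,i))\}.$$
The function $g$ is nondecreasing. On the other hand,
$$g(i)-\theta(i)=\min_r\bigl\{x(r)+\max(\theta(r)-\theta(i),0)\bigr\}$$
is nonincreasing. Hence $g-\sigma_k$ is monotone, in a direction that depends only on the profile $\sigma$ and not on $k$ or $x$.

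For $s<s'$ we have $S(s,\cdot)=(g+a_{s'})\otimes A_{s',e}$ for such a $g$, with $k=s'-1$. The row $S(s',\cdot)$ is the same expression with $\sigma_k$ in place of $g$. Multiplication by a Monge matrix preserves the direction of monotonicity of the difference of two vectors, by the first fact applied to a matrix with two rows. Thus all differences $S(s,\cdot)-S(s',\cdot)$ are monotone in the same direction.

For $t<t'$ and an upper exit profile, $R(\cdot,t')=A_{e,t}\otimes g$ with $k=t$, while $R(\cdot,t)=A_{e,t}\otimes\sigma'_t$. The same argument applies. Lower profiles are symmetric. $\square$

**Theorem 1.** *An optimal tiered move for a two-label submodular energy can be computed in $O(N\log^3N)$ time. So can an optimal one-label move for a metric energy. In both cases, only the terms on horizontal edges need satisfy the assumption.*

*Proof:* A binary submodular term has the form $\gamma xx'$ plus an affine function, with $\gamma\le0$. Then $c_{pq}(l,l')=\gamma(l-f_p)(l'-f_q)$, which satisfies Eq. 5. For a metric and one label, Eq. 5 is the triangle inequality. By Eq. 4, it suffices to perform a transfer in $O(\ell w\log N)$ time.

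Represent $A_k$ by the following arcs, where $\theta=\xi^{ll}_{k-1}$:

- $(k-1,i)\to(k,i)'$, of length $\theta(i)$;
- $(k,i)'\to(k,i+1)'$, of length $\theta(i+1)-\theta(i)\ge0$, and the reverse arc, of length $0$;
- $(k,i)'\to(k,i)$, of length $a_k(i)$.

This graph is a plane grid, and $A_{s,t}(i,i')$ is the distance from $(s,i)$ to $(t,i')$. Adding a large constant to all horizontal arcs makes the lengths nonnegative, and shifts each such distance by a known amount.

Cut the grid for columns $t_0,\dots,t_1$ at column $e$, which then lies on the outer face of both halves. After $O(\ell w\log N)$ preprocessing, any element of $A_{s,e}$ or $A_{e,t}$ is available in $O(\log N)$ time. The same holds for $B$. Steps 1 and 3 consist of $O(\ell)$ products of a vector with one of these Monge matrices, so they take $O(\ell w\log N)$ time.

In Step 2 we choose the order of multiplication.

- If $\ell\ge w$, first form $S^{\mathsf T}\otimes W$, and then multiply by $R$ or $R^{\mathsf T}$.
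- If $\ell<w$ and $\sigma'$ is upper, first form $R^{\mathsf T}\otimes S^{\mathsf T}$, which is Monge, and then multiply by $W$.
- If $\ell<w$ and $\sigma'$ is lower, first form $W\otimes R$, and then multiply by $S^{\mathsf T}$.

By Lemma 2, every one of these products has a Monge factor. Each consists either of $O(w)$ vector products costing $O(\ell)$, or of $O(\ell)$ vector products costing $O(w)$. So Step 2 takes $O(\ell w)$ time. $\square$

In the *three-tier labeling problem* of [2], every column must read $T\cdots TM\cdots MB\cdots B$ from top to bottom. Any of the three parts may be empty.

**Corollary.** *If the terms on horizontal edges are semi-metrics, an optimal three-tier labeling can be computed in $O(N\log^3N)$ time.*

*Proof:* Insert cost-free dummy rows above, between and below the real rows, and make them the leaves of the search tree. A column is now described by a nonempty interval $[i,j]$ whose real rows are labeled $M$, and there is no empty state. Its cost has the form $a(i)+b(j)$ on each class. Indeed, this holds for intervals containing a real row, and the class of a dummy row has only one member.

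Encode the label in row $r$ by $x=[r\ge i]$ and $y=[r\le j]$. The functions $1,x,y$ span all functions on the three labels. Up to unary terms, a horizontal term is therefore
$$\alpha\,xx'+\beta\,yy'+\gamma\,(1-y)(1-x')+\gamma'(1-x)(1-y').$$
Restricting to $\{T,M\}$ and to $\{M,B\}$ gives $\alpha=-2V(T,M)\le0$ and $\beta=-2V(M,B)\le0$.

For intersecting intervals, the sum over rows is Eq. 1 with $\xi(i)=\sum_{r\ge i}\alpha_r$ nondecreasing and $\eta(j)=\sum_{r\le j}\beta_r$ nonincreasing. These are the only properties used above. For $j<i'$ the sum is $\xi(i')+\eta(j)+\sum_{j<r<i'}\gamma_r$. This is a function of $j$ plus a function of $i'$, so the scan in case (a) of Lemma 1 still applies. The case $j'<i$ is symmetric. We run Alg. 1 with $Z_1=0$. $\square$

### B. One label with arbitrary costs

Fix $\mu>2$ such that two $q\times q$ matrices with polynomially bounded integer elements can be min-plus multiplied in $O(q^\mu)$ time. Alman and Vassilevska Williams [8] show that one can take $\mu<3$.

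**Theorem 2.** *For any pairwise energy with polynomially bounded integer costs on an $n\times n$ grid, an optimal one-label move can be computed in $\tilde O(n^\mu)$ time.*

*Proof:* With one label, Lemma 1 needs no assumption. Put $\tau=n^{\mu-2}$. A $q\times q$ product with $q=O(n)$ and elements of size $n^{O(1)}$ costs $O(q^2\tau)$, using the naive algorithm when $q\le\tau$. By Eq. 4, it suffices to perform a transfer in $\tilde O(\ell w\tau)$ time. Let $q=\min(\ell,w)$. For Step 2, use the same order of multiplication as before, and cut the matrices into $q\times q$ blocks.

For Steps 1 and 3, halve the column interval recursively, and move together all vectors that must cross the same half. Up to a logarithmic factor, it then suffices to multiply $\ell$ vectors by one matrix $A_{s,t}$, with $t-s\le\ell$, in $\tilde O(\ell w\tau)$ time. Transposes and $B$ are treated alike. We may assume that there are only $q$ vectors. If $\ell>w$, we apply the procedure to the $w$ unit vectors to obtain $A_{s,t}$, and then multiply in blocks.

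Represent $A_k$ by two directed vertical chains with zero-length arcs. The upward chain charges $\xi_{k-1}(i)$ on entering, the downward chain charges $\xi_{k-1}(i')$ on leaving, and both charge $a_k(i')$ on leaving. This gives an acyclic graph with three vertices per cell, whose arcs join equal or adjacent cells.

Cut this graph into a path of $O(\ell w/q^2)$ tiles of side $O(q)$. Compute the distances between the boundary vertices of each tile by recursively quartering it and merging by repeated squaring. This costs $\tilde O(q^2\tau)$ per tile.

A sweep along the path now finds, for each tile, the distances between its boundary vertices when all earlier tiles may also be used. A reverse sweep does this for later tiles, and the closure of the two gives the distances in the whole graph. Two more sweeps carry the $q$ vectors forwards and backwards from tile to tile, since a path between two tiles visits every tile between them. Each sweep uses $O(\log n)$ products of size $O(q)$ per tile, which gives the bound. $\square$

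## IV. Lower bounds

### A. A rigid frame

We first build a Potts energy that holds the two boundaries of a move in place. Number the rows $-(M-1),\dots,M-1$, and let $f\equiv0$, with $E(f)=0$. A cost is *prohibitive* if it exceeds the total magnitude of all ordinary costs.

Each column has a list of nonzero labels, and all other nonzero labels have prohibitive unary cost. A move that respects the lists is *legal*. Selecting label $0$ changes nothing, so we treat it as leaving the column empty. A grid can be padded by pixels with zero edge weights on which every change is prohibitive.

Each column is either an *anchor* or *free*. The first and last columns are anchors, and consecutive anchors have disjoint lists. A free column has the list $\{1,2\}$, and lies directly between two anchors whose lists are $\{1\}$ and $\{2\}$. Let $z_p$ indicate that pixel $p$ changes, and fix $\lambda>0$. We use two gadgets.

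*Centering.* Consider a vertical edge $pq$ of an anchor, with $q$ nearer to row $0$. Give it Potts weight $\lambda$, and add the unary cost $\lambda(z_p-z_q)$. The total is $2\lambda z_p(1-z_q)$. Over the column, this vanishes exactly when the column is empty or its interval contains row $0$.

*Ties.* To tie a row between consecutive anchors, give the one or two edges between them Potts weight $2\lambda$, and charge $-\lambda$ for changing each of the two anchor pixels. If none of the spanned pixels changes, the cost is $0$. If all change, exactly one edge is cut, and the cost is again $0$. Otherwise at least one edge is cut, and two are cut if both anchors change, so the cost is at least $\lambda$.

We center every anchor, tie row $0$ throughout, and tie every row across each free column. A legal move then has frame cost $0$ or at least $\lambda$. The nonempty moves of cost $0$ are exactly those that select an interval $[-u,v]\ni0$ in every column and respect all ties. If every row is tied throughout, $u$ and $v$ are the same in all columns. Finally, we charge $-1$ for changing row $0$ of the first column.

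To *place* a function $\phi$ above, add $\phi(u)-\phi(u-1)$ to a chosen cost in row $-u$, for each $u\ge0$, where $\phi(-1)=0$. These additions sum to $\phi(u)$ over $[-u,v]$. Placing a function below is symmetric.

**Lemma 3.** *Consider a frame with one-label lists on its anchors and arbitrary extra unary costs. There is a two-label energy on twice as many rows, with a current labeling, whose non-prohibitive moves correspond to the legal moves of the frame and have the same costs.*

*Proof:* Replace each pixel by two stacked pixels. In an anchor, give them current labels $(0,0)$ and make disagreement between them prohibitive. Changing both represents changing the old pixel.

In a free column, give them current labels $(0,1)$. A move with label $1$ changes the upper copies of an interval of old pixels, and represents old label $1$. A move with label $0$ changes the lower copies, and represents old label $2$.

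The cost of an old move is a quadratic polynomial in the indicators "$p$ takes label $l$". Every product in it involves an anchor pixel, because free columns have no vertical terms and are not adjacent to each other. An anchor's indicator can be read from either copy. Hence each product is a pairwise term on two adjacent new pixels. $\square$

### B. Pure dynamic programming

A *$(\min,+)$ circuit* has gates that take the minimum or the sum of two earlier values. We allow each leaf to hold any integer linear combination of the input costs, plus a constant. Prefix sums and their differences thus need no gates.

The algorithm of [1], [2] is such a circuit, with $O(nm^2K^2)$ nodes: each relative order of the four endpoints in a transition is handled by running minima. The algorithm of Theorem 1 is not such a circuit, because Monge searching branches on comparisons.

**Theorem 3.** *Let $K\ge2$, $m\ge2$ and $n\ge10\log_2m$. There is a current labeling for which every $(\min,+)$ circuit that computes the energy after an optimal tiered move has $\Omega(nm^2K^2)$ nodes. For $K\ge3$, this holds even if the circuit need only be correct on metric energies.*

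*Proof:* **The hard function.** For $t\in\{1,2\}$, consider
$$\Phi=\min_{u,\,v,\,l_1,\dots,l_{d+t-1}}\ \sum_{k=1}^d\bigl(X_k(u,l_k,\dots,l_{k+t-1})+Y_k(v,l_k,\dots,l_{k+t-1})\bigr).$$
The *indices* $u,v$ take $M$ values, and each index $l_k$ takes $Q\ge2$ values. The elements of the $2d$ *tables* $X_k,Y_k$ are independent variables.

We use a frame with $\lambda=2$ and all rows tied throughout. For $K\ge5$, make every column an anchor, and alternate two disjoint lists of size $Q=\lfloor(K-1)/2\rfloor$. For each legal pair $(l,l')$ in columns $k,k+1$, place $X_k(\cdot,l,l')$ above and $Y_k(\cdot,l,l')$ below, in the costs $V(l,l')=V(l',l)$. Here $t=2$ and $d=n-1$. For tables near zero, the pairwise terms remain metrics.

For $K=3,4$, alternate anchors and free columns. Place $X_k(\cdot,l)$ above and $Y_k(\cdot,l)$ below, in the unary costs of the $k$th free column. Here $t=1$, $Q=2$ and $d=\lfloor(n-1)/2\rfloor$. For $K=2$, apply Lemma 3 to this instance.

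In all cases $M=\Theta(m)$, $Q^t=\Theta(K^2)$, $d=\Theta(n)$ and $d\ge4\log_2M$. For tables near zero, the optimal move has cost $\Phi-1$. We will show that the circuit has at least
$$\tfrac15\min\{dM^2Q^t,\ Q^{d+t-1}\} \tag{6}$$
nodes. This suffices, because $Q^{d-1}\ge2^{d/2-1}M^2=\Omega(dM^2)$.

**Normalizing the circuit.** Substitute our instance into the leaves. Near zero, a minimum gate whose inputs differ at zero always selects the same input, so we replace it by that input. Then subtract from each node its value at zero. The resulting circuit has linear leaves and computes $\Phi$ near zero. By homogeneity, it computes $\Phi$ everywhere.

Each node produces a finite set of integer coefficient vectors. A leaf produces one vector, a minimum gate takes a union, and a sum gate takes a Minkowski sum. For an assignment $\omega$ to the indices, let $\chi_\omega$ be its $0/1$ coefficient vector in $\Phi$. The output set defines the same function as $\{\chi_\omega\}$, and so has the same convex hull. The only integer points of a $0/1$ polytope are its vertices. Therefore the output set is exactly $\{\chi_\omega\}$.

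Translate the set at each node so that its coordinatewise minimum is zero. This leaves the output unchanged. Sum gates need no correction, and a minimum gate needs a nonnegative integer vector added to each input. The size grows by a factor of at most five, and all leaves become nonnegative.

Discard nodes that do not lead to the output. All vectors at a node can be completed to output vectors by adding one common nonnegative vector. Thus each node *owns* a fixed set of tables: each of its vectors has a single $1$ in every owned table, and is zero elsewhere. The inputs of a sum gate own disjoint sets.

**Counting derivations.** For each $\omega$, fix a derivation tree of $\chi_\omega$, and prune the nodes that own nothing. No circuit node occurs twice in this tree, since its tables would then be counted twice. Attach each table as a pendant vertex to the leaf that owns it.

Deleting a circuit node $g$ from the tree partitions the tables, in a way that depends only on $g$. Call an index *pinned* at $g$ if it occurs in tables from two different parts. Let $\mathrm{wt}(g)$ be the product of the numbers of values of the pinned indices.

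All assignments whose trees contain $g$ agree on the indices pinned at $g$. For a leaf, this holds because its vector is fixed. For a gate, one part of one derivation can be combined with the other parts of another. The result is an output vector, so each index has the same value in all its tables.

A uniformly random $\omega$ therefore uses $g$ with probability at most $1/\mathrm{wt}(g)$. It follows that the number of nodes is at least the expected total weight of a tree.

**Every tree is heavy.** In a fixed tree, the nodes where $u$ is pinned form a subtree $T_u$, which contains every leaf owning some $X_k$. Define $T_v$ likewise. Let $\Pi_k$ be the path from $X_k$ to $Y_k$. It meets both subtrees, and $l_k,\dots,l_{k+t-1}$ are pinned at all of its circuit nodes.

If $T_u$ and $T_v$ are disjoint, every $\Pi_k$ passes through the node of $T_u$ nearest to $T_v$. That node has weight at least $Q^{d+t-1}$.

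Otherwise, pairwise intersecting subtrees of a tree share a node, so we can assign each $k$ to a node of $T_u\cap T_v\cap\Pi_k$. A node that receives $r\ge1$ values of $k$ pins $u$, $v$ and at least $r+t-1$ labels. Its weight is at least $M^2Q^{r+t-1}\ge rM^2Q^t$. The total weight is then at least $dM^2Q^t$, which proves Eq. 6. $\square$

### C. Unrestricted algorithms

A *nondeterministic branching program* is an acyclic digraph with a source and a sink, whose arcs carry literals or the constant true. It accepts an assignment if some source–sink path has only true arcs. A formula over AND, OR and NOT converts to such a program of linear size. We know of no algorithm that decides satisfiability of size-$s$ formulas on $h$ variables in time $2^{(1-\delta)h}s^{O(1)}$, for a fixed $\delta>0$.

**Theorem 4.** *Consider either three-label Potts energies or general two-label energies, with polynomially bounded integer costs on $n\times n$ grids. Suppose that, for some $0<\varepsilon\le1$, one can decide in $O(n^{3-\varepsilon})$ time whether a labeling has an improving tiered move. Then satisfiability of nondeterministic branching programs with $h$ variables and size $s\ge h$ can be decided in $2^{(1-\varepsilon/3)h}s^{O(1)}$ time.*

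*Proof:* Pad the program so that it has $s$ nodes and $3$ divides $h$. Split an assignment into three equal parts $x,y,z$. Take $M=2^{h/3}s$, and write the boundary positions as
$$u=sx+\alpha,\qquad v=sy+\beta,\qquad 0\le\alpha,\beta<s.$$
Each boundary thus stores a third of the assignment and one program node. The anchors alternate between the lists $\{1\}$ and $\{2\}$. Between consecutive anchors we perform one of two operations.

- A *test* "$u\in U$ or $v\in U'$" is a free column. We place $[u\notin U]$ above for label $1$, and $[v\notin U']$ below for label $2$. The better label costs $0$ if the test holds, and $1$ otherwise.
- A *release* of the upper boundary joins two adjacent anchors. We tie all rows $r\ge0$, but only those rows $-u$ with $s\mid u$. This preserves $v$ and $x$, and lets $\alpha$ change arbitrarily. The lower boundary is released symmetrically.

There are $T=2^{h/3}s$ stages, grouped into one phase of $s$ stages for each value of $z$. In stage $t$ the boundaries hold program nodes $g_{t-1}$ and $g_t$, with the even-numbered one on the upper boundary. After the stage, we release the boundary that holds $g_{t-1}$.

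For each ordered pair $(g,g')$ of distinct program nodes, stage $t$ tests the condition
$$g_{t-1}\ne g,\quad\text{or}\quad g_t\ne g',\quad\text{or some arc } g\to g' \text{ is true under }(x,y,z).$$
The value $z$ is fixed during the phase, and each arc reads at most one variable. So this is a disjunction of conditions on $u$ alone and on $v$ alone, as a test requires. Further tests require that $g_0$ is the source, that $g_T$ is the sink, and that each phase ends at the source or the sink.

If all tests hold, some phase walks from the source to the sink along true arcs, so the program is satisfiable. Conversely, suppose that $(x,y,z)$ is accepted. We pass all tests by waiting at the source until phase $z$, following an accepting path, and then waiting at the sink.

Choose $\lambda$ larger than $1$ plus the total magnitude of the test costs. An improving move must then be nonempty and have frame cost $0$. With the best labels, such a move costs $-1$ plus the number of failed tests. Hence an improving move exists exactly when the program is satisfiable.

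The energy is Potts with three labels, and Lemma 3 gives the two-label version. After padding to a square we have $n=O(2^{h/3}s^3)$, and the instance is built in time $n^2s^{O(1)}$. $\square$

As in [17], much smaller savings would already have consequences. Williams [20] shows that there is a constant $c_0$ with the following property. If satisfiability of formulas of every polynomial size is decidable in deterministic time $O(2^h/h^{c_0})$, then NEXP does not have polynomial-size formulas. By our reduction, this conclusion would follow if the problem in Theorem 4 had deterministic $O(n^3/\log^cn)$ algorithms for every $c$.

Our last result shows what stands between Theorem 2 and near-linear time.

**Theorem 5.** *Let $P,Q,W$ be $q\times q$ matrices of polynomially bounded integers. Deciding whether $P(k,i)+Q(k,j)+W(i,j)<0$ for some $i,j,k$ reduces in $O(q^2)$ time to deciding whether an improving one-label move exists, on a grid of side $O(q)$ with polynomially bounded integer costs.*

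*Proof:* Let $f\equiv0$ and $\Gamma=\{1\}$, and let $\lambda$ be much larger than the total magnitude of all matrix elements used. We restrict $u$ and $v$ by placing still larger costs. We center every column with a weight larger than all of these.

The left half of the grid consists of $q$ pairs of columns. In pair $k$, with $i,j,i',j'\in\{1,\dots,q\}$:

- the first column is empty, or has $(u,v)=(2i,2j)$ and costs $(i+j)\lambda-P(k,i)-Q(k,j)$;
- the second is empty, or has $(u',v')=(2i'-1,2j'-1)$ and costs $P(k,i')+Q(k,j')$.

Define $\phi(2i-1)=-i\lambda$, and let $\phi$ vanish on even numbers. Place $\phi$ above and below in the costs $V(1,1)$ between the two columns. If both are nonempty, this adds $\phi(\min(u,u'))+\phi(\min(v,v'))$.

The upper boundary then pays $(i-i')\lambda$ if $i'\le i$, and $i\lambda$ if $i'>i$ or the second column is empty. The lower boundary behaves alike. So the pair avoids a positive multiple of $\lambda$ exactly when its first column is empty or $(i',j')=(i,j)$. In the latter case, the matrix costs cancel.

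Join consecutive pairs by Potts weight $\lambda$ on the odd rows, which preserves both emptiness and $(i,j)$. Force the first column of the grid to be empty. A nonempty move on this half that pays no multiple of $\lambda$ now starts at the second column of some pair $k$. It keeps $(i,j)$ up to the middle of the grid, and costs $P(k,i)+Q(k,j)$.

The right half is the mirror image of this construction, with $W$ in place of $Q$. In place of $P$ it uses a matrix that is zero on the diagonal and large elsewhere. Its least cost for $(i,j)$ is then $W(i,j)$. Join the two halves by Potts weight $\lambda$ on the odd rows. An improving move exists exactly when some triple has a negative sum. $\square$

## V. Discussion and Conclusion

Among pure dynamic programs, and for $n\ge10\log_2m$, the $O(nm^2K^2)$ bound of [1] is optimal in all three parameters. Among unrestricted algorithms, two-label submodular energies admit near-linear moves. Adding a third Potts label, or dropping submodularity, makes a polynomial improvement on $n^3$ at least as hard as beating exhaustive search for branching programs.

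These results support the suggestion in [1] to offer fewer labels per move, and they single out the case of one label. The proof of the approximation bound in [1] uses only one-label moves, so that bound is retained. A sweep through all labels then costs $O(KN\log^3N)$ for metric energies. For general polynomially bounded integer costs on a square grid, it costs $\tilde O(Kn^\mu)$.

Some limitations remain. The factor $K^2$ is proved necessary only for $(\min,+)$ circuits, and Theorems 4 and 5 are reductions, not unconditional bounds. We bound the cost of one move, not the number of moves. We have not implemented the algorithms, and their overheads may outweigh the gain on small images.
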